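\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Quantum 1-PCA with Pauli Measurements\\ and a Vanishing Spectral Gap}
\author{Claude}
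\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the role of the spectral gap $\Delta$ in quantum 1-PCA, the task of learning the top eigenvector of an $n$-qubit mixed state, when the top eigenvalue and the accuracy are constants. The algorithm of Hansen and Li uses $\tilde O(2^n/\Delta^3)$ non-adaptive Pauli measurements, which is nearly linear in the dimension for $\Delta\geq 1/\poly(n)$. We show that $\tilde O(2^n)$ such measurements suffice for all $\Delta\geq 2^{-\sqrt{n/\log n}}$, though not in nearly linear time. We also prove that this cannot be extended to $\Delta=2^{-Cn/\log n}$, for a constant $C$, by any single-qubit measurements chosen non-adaptively across copies. At $\Delta=2^{-\alpha n}$, for a small fixed $\alpha>0$, the optimal non-adaptive copy complexity lies between $2^{(1+e^{-O(1/\alpha)})n}$ and $2^{(1+O(\alpha^2\log^2(1/\alpha)))n}$, while entangled single-copy measurements still need only $\tilde O(2^n)$ copies.

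Our hard states couple two large eigenvectors through a long chain of random vectors, each link of which is nearly invisible to product measurements. Our algorithm estimates the total effect of all such chains without learning their links.
\end{abstract}

\section{Introduction}

In \emph{quantum PCA}, one receives copies of an unknown mixed state and must describe its dominant pure component. This is the relevant form of tomography when a device is meant to prepare a pure state but does so imperfectly. The task is most delicate when a second component has almost the same weight as the first, since a tiny change in the state can then rotate the answer by a large angle.

Formally, let $\rho$ be a state on $n$ qubits, of dimension $d=2^n$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and top eigenvector $\psi$. We call $\rho$ \emph{$(\lambda,\Delta)$-gapped} if $\lambda_1\geq\lambda$ and $\lambda_1-\lambda_2\geq\Delta$. An algorithm solves \emph{$(\lambda,\Delta,\eps)$-PCA} if, for every such state, it outputs a unit vector $\hat\psi$ with $|\langle\hat\psi|\psi\rangle|^2\geq1-\eps$ with probability at least $2/3$. We write $\tilde O(\cdot)$ to hide polylogarithmic factors, which include powers of $n$.

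Grewal, Gupta, He, Sen and Singhal~\cite{GGHSS} showed that pure states can be learned from $\tilde O(2^n/\eps)$ non-adaptive Pauli basis measurements. Hansen and Li~\cite{HL} extended this to PCA of mixed states, using $\tilde O(2^n\eta^2/(\Delta^3\eps^3))$ copies, where $\eta=\max(1-\lambda,\eps)$. For constant $\lambda$ and $\eps$, their bound is nearly linear in $d$ as long as $\Delta\geq1/\poly(n)$.

For smaller gaps there are two plausible guesses. Worst-case perturbation theory asks for an estimate of $\rho$ with error below $\Delta$, which suggests a cost of at least $d/\Delta^2$. In classical matrix denoising, on the other hand, eigenvectors can be resolved at gaps far below the norm of the noise~\cite{CWC,LCPC}. This suggests that the gap should appear only in an additive term with a smaller power of $d$. We therefore ask:
\begin{center}
{\it How small a spectral gap can single-qubit measurements resolve with nearly linearly many copies?}
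\end{center}

We show that both guesses are wrong in the non-adaptive model of~\cite{HL}. Our lower bound allows an arbitrary \emph{separable} measurement of each copy, meaning one whose effects are nonnegative combinations of product states. This covers all single-qubit measurements, even with feed-forward inside a copy. Here \emph{non-adaptive} means that the measurement of one copy does not depend on the outcomes of other copies.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds for all large $n$ and all even $m$ with $C\log n\leq m\leq cn$. Let
\[
\Delta=2^{-Cn/\log(n/m)}.
\]
Every non-adaptive algorithm that solves $(1/4,\Delta,1/3)$-PCA with separable single-copy measurements uses more than $2^{n+m}$ copies.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\lambda,\eps,\alpha\in(0,1]$ and $\Delta=2^{-\alpha n}$. There is an algorithm that solves $(\lambda,\Delta,\eps)$-PCA using non-adaptive Pauli basis measurements on
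\[
2^n\cdot\poly\Big(\frac{n}{\lambda\eps}\Big)\cdot 2^{O(\alpha^2\log^2(e/\alpha)\,n)}
\]
copies.
\end{theorem}

To compare the two, let $N^*(\Delta)$ be the optimal non-adaptive copy complexity of $(1/4,\Delta,1/3)$-PCA. The next statement holds whether we allow Pauli, single-qubit or separable measurements. Its lower bounds come from taking $m\approx\sqrt n$ and $m\approx ne^{-C/\alpha}$ in Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:main}
There are constants $C,\alpha_0>0$ such that, for large $n$:
\begin{enumerate}
\item[(i)] $N^*(\Delta)=\tilde O(2^n)$ if $\Delta\geq2^{-\sqrt{n/\log n}}$;
\item[(ii)] $N^*(\Delta)\geq2^{n+\sqrt n}$ if $\Delta\leq2^{-Cn/\log n}$;
\item[(iii)] $d^{\,1+e^{-C/\alpha}}\leq N^*(d^{-\alpha})\leq d^{\,1+C\alpha^2\log^2(1/\alpha)}$ for each fixed $\alpha\in(0,\alpha_0]$.
\end{enumerate}
\end{corollary}

Thus the nearly linear range of $\log(1/\Delta)$ grows from $O(\log n)$ in~\cite{HL} to $\sqrt{n/\log n}$, and it ends by $O(n/\log n)$. Moreover, for constant $\lambda$ and $\eps$, the factor $\Delta^{-3}$ can be replaced by $\Delta^{-o(1)}$ whenever $\Delta\geq2^{-o(n)}$. Yet part (iii) rules out every bound of the form $\tilde O(d)+d^{1-\Omega(1)}\poly(1/\Delta)$. This obstruction comes from the locality of the measurements: with global Clifford measurements, $\tilde O(d)$ copies suffice down to $\Delta=d^{-\alpha_0}$ (Proposition~\ref{prop:clifford}). We therefore obtain a polynomial separation between entangled and non-adaptive single-qubit measurements at constant top eigenvalue and constant accuracy.

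We note three limitations. The thresholds in (i) and (ii) do not meet. We do not prove the lower bound for algorithms that adapt across copies. Finally, our algorithm manipulates $d\times d$ matrices and has a large polynomial dependence on $1/(\lambda\eps)$, so the algorithm of~\cite{HL} remains preferable when the gap is large.

\subsection{Our Techniques}

Both theorems come from one expansion. Suppose that we have found a low-rank projector $\Pi$ outside of which $\rho$ is small, say $D=(I-\Pi)\rho(I-\Pi)$ has norm at most $\gamma$. Put $B=(I-\Pi)\rho\Pi$. The top eigenvector is then governed by the Schur complement
\begin{equation}\label{eq:schur}
F(z)=\Pi\rho\Pi+B^\dagger(z-D)^{-1}B=\Pi\rho\Pi+\sum_{k\geq0}z^{-k-1}B^\dagger D^kB .
\end{equation}
To resolve a gap $\Delta\ll\gamma$, we need the terms up to $k\approx\log(1/\Delta)/\log(1/\gamma)$, although we have too few copies to learn $B$ or $D$.

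For the lower bound, we hide a sign in one high-order term. Two large components $v_0,v_k$ are joined by a path $v_0,v_1,\ldots,v_k$ of random vectors, and the product of the signs along the path decides whether $\psi$ is close to $v_k+v_0$ or to $v_k-v_0$. We form each link by applying the universal NOT map to $m$ random qubits of $v_{i-1}v_i^\dagger$. This weakens the effect of the link on the spectrum by a factor $2^{O(m)}$, but it reduces the information available to a product measurement by a factor $\binom nm$. Using a transport inequality, we show that these losses multiply along the path. After $k\approx n/\log\binom nm$ links, the sign is lost, while the gap is still $2^{-O(mk)}=2^{-O(n/\log(n/m))}$.

\subsubsection{Multiplying Noisy Blocks}

For the algorithm, we estimate $B^\dagger D^kB$ by a product of independent estimates of its factors. Each factor may have a very large error. However, we need only a few entries of the product, and taking an entry reduces the variance by an exponential factor.

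Ordinary Pauli shadows have second moment up to $3^n$, which is too large in both places. For the two outer factors we need a second moment exponentially below $d^{3/2}=(2.828\ldots)^n$. We obtain $(2.8125)^n$ by choosing the reconstruction rule one qubit at a time. For the many inner factors we need $d^{1+o(1)}$, and so we accept a bias. The rescaled outcome of a random Pauli measurement has mean $\sum_P3^{-|P|}P\rho P$. We cancel the terms $P\neq I$ with a polynomial in the weight $|P|$ that approximates the NOR function. The degree of this polynomial is the source of the $\sqrt n$ in Corollary~\ref{cor:main}.

Both estimators can behave badly on an exceptional subspace. To handle it, we show that the compression of $\rho$ to \emph{any} known $k$-dimensional subspace can be learned in operator norm from about $d^{5/6}k^{1/6}$ copies.

\subsection{Related Work}

The closest work is~\cite{HL}. We borrow its idea of repeatedly pruning a subspace, and we use the prefix measurements of~\cite{GGHSS,HL}. The subspace tomography routine of~\cite{HL} costs about $dk$ copies, so it does not apply to our exceptional subspaces, which have dimension $d^{1-o(1)}$. Earlier, \cite{GKKT} gave a bound of $\tilde O(3^n/(\Delta^2\eps))$ through operator norm tomography. PCA with unrestricted measurements is studied in~\cite{OW,GPS}. Single-qubit measurements are known to be suboptimal for full tomography~\cite{ADLY}, but the hard states there have exponentially small eigenvalues.

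Several ingredients have precedents. Products of independent shadows estimate polynomials of a state in~\cite{HKP}, and~\cite{PTTW} estimates a spectrum by learning the large eigenspace and taking moments on its complement. Neumann series are a standard tool for small gaps in statistics~\cite{CWC}. The freedom to choose a reconstruction rule for shadows is studied in~\cite{ILP}. A variance bound sublinear in $d$ for Pauli shadows is due to~\cite{ADLYfid}, and~\cite{Senge} reports the exponent $0.7716$ for fidelities. Lemma~\ref{lem:shadow} is a bound of this kind, and we prove it only to have it in the form we need. Our lower bound is related to multipartite data hiding~\cite{LW}, to the small overlap of random states with product states~\cite{GFE}, and to strong data processing along Markov chains~\cite{PW}.

\section{Preliminaries}

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bar\Pi=I-\Pi$ for a projector $\Pi$. Logarithms are natural, and $c,C>0$ denote absolute constants. For complex random variables, $\Var(x)=\E|x-\E x|^2$ and $\Cov(y)=\E(y-\E y)(y-\E y)^\dagger$. An event holds \emph{with high probability} if it fails with probability at most $d^{-2}/100$.

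The single-qubit Pauli matrices are $\sigma=(\sigma_1,\sigma_2,\sigma_3)$, and $|P|$ is the number of non-identity factors in a Pauli string $P$. A \emph{random Pauli measurement} measures each qubit along an independent uniform axis in $\{1,2,3\}$. Its outcome is a product state $\phi=\bigotimes_j\phi_j$, and its \emph{shadow} $\hat\rho=\bigotimes_j(3\phi_j\phi_j^\dagger-I)$ has mean $\rho$. For any product state $\phi$ and $S\subseteq[n]$, let $\phi^S$ be obtained by replacing $\phi_j$ with an orthogonal unit vector for each $j\in S$. We use the mutually orthogonal projectors
\[
\Lambda_j(\phi)=\sum_{|S|=j}\phi^S(\phi^S)^\dagger,\qquad 0\leq j\leq n.
\]

After refining its outcomes, a separable measurement is described by a probability measure $\mu$ on product states with $\E_\mu\phi\phi^\dagger=I/d$. Its outcome has density $d\,\phi^\dagger\rho\phi$ with respect to $\mu$.

We need four known facts. The first is the matrix Chernoff bound~\cite{Tropp}, applied to $A^{-1/2}(Y_i+\tau I)A^{-1/2}$ with $A=\E\bar Y+\tau I$.

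\begin{fact}\label{fact:chernoff}
Let $\bar Y$ be the average of $N$ independent positive semidefinite matrices of dimension at most $d$ and norm at most $L$. If $0<\tau\leq L$ and $N\geq CL\log(2d/\delta)/\tau$, then with probability at least $1-\delta$,
\[
\E\bar Y\preceq2\bar Y+\tau I\qquad\text{and}\qquad\bar Y\preceq2\E\bar Y+\tau I .
\]
\end{fact}

\begin{fact}[\cite{Minsker}]\label{fact:mean}
Let $X$ be a random Hermitian matrix of dimension at most $d$, with a known bound $\|\E X^2\|\leq V$. From $O(V\log(2d/\delta)/\tau^2)$ independent samples, one can estimate $\E X$ to operator norm error $\tau$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\cite{KLS,BCWZ}]\label{fact:or}
For $0<\beta\leq1/3$ there is a real polynomial $p$ of degree at most $\min\{n,C\sqrt{n\log(1/\beta)}\}$ with $p(0)=1$ and $|p(w)|\leq\beta$ for $w=1,\ldots,n$.
\end{fact}

A probability density $\pi$ on a Euclidean space is \emph{$a$-strongly log-concave} if $e^{a\|x\|^2/2}\pi(x)$ is log-concave. It may vanish outside a convex set.

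\begin{fact}[\cite{BrL,BoL}]\label{fact:transport}
If $\pi$ is $a$-strongly log-concave, then so are its marginals. Moreover, for every distribution $\nu$ there is a coupling of $u\sim\nu$ and $u'\sim\pi$ with $\E\|u-u'\|^2\leq\frac2a\KL(\nu\,\|\,\pi)$.
\end{fact}

\section{A Superlinear Lower Bound}

In this section we prove Theorem~\ref{thm:lower}. Fix an even $m$ with $C\log n\leq m\leq cn$, where $C$ is large and $c$ is small. Set
\[
G=\binom nm,\qquad k=1+\Big\lceil\frac{2\log d}{\log G}\Big\rceil,\qquad\gamma=2^{-3m}.
\]
Since $(n/m)^m\leq G\leq d$, we have $3\leq k\leq n$ and $km=O(n/\log(n/m))$. All $o(1)$ terms below are uniform in $m$.

\subsection{The Hard States}

Consider the single-qubit maps
\[
\theta(A)=\tr(A)I-A=\tfrac12\Big(\sum_i\sigma_iA\sigma_i-A\Big),\qquad
\theta_+(A)=\tr(A)I=\tfrac12\Big(\sum_i\sigma_iA\sigma_i+A\Big).
\]
Let $T$ apply $\theta$ to each qubit of a set $S$, averaged over all $S$ of size $m$. Define $T_+$ from $\theta_+$ in the same way. Expanding, we get
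\[
T(A)=\sum_{|P|\leq m}a_PPAP,\qquad T_+(A)=\sum_{|P|\leq m}|a_P|PAP,\qquad a_I=2^{-m}\geq|a_P|,\qquad\sum_P|a_P|=2^m .
\]
For a product state $\phi$, the map $\theta$ flips a factor, so
\begin{equation}\label{eq:hide}
T(\phi\phi^\dagger)=\Lambda_m(\phi)/G\preceq T_+(\phi\phi^\dagger).
\end{equation}
Also, $T_+(\phi\phi^\dagger)$ is a nonnegative combination of product states with total weight $2^m$.

Let $\CK$ be the symmetric convex set of $v\in\C^d$ with $d|\phi^\dagger v|^2\leq n^2$ for every product state $\phi$. A Gaussian vector with density proportional to $e^{-d\|v\|^2}$ lies in $\CK$ with probability $1-o(1)$. Indeed, take a $1/(2n)$-net on each qubit. This gives at most $(5n)^{4n}$ product states, and by multilinearity the maximum of $|\phi^\dagger v|$ over them is at least half of the true maximum. Each of them has $d|\phi^\dagger v|^2>n^2/4$ with probability $e^{-n^2/4}$. Let $\pi$ be this Gaussian conditioned on $\CK$, and note that $\E_\pi vv^\dagger\preceq2I/d$.

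Draw $v_0,\ldots,v_k$ independently from $\pi$, together with a uniform sign $\omega$. Put $\omega_1=\omega$ and $\omega_i=1$ for $i>1$. Our state is $\rho=R/\tr R$, where
\[
R=\frac Id+v_0v_0^\dagger+v_kv_k^\dagger+\gamma\sum_{i=1}^k\Big[T_+\big(v_{i-1}v_{i-1}^\dagger+v_iv_i^\dagger\big)+\omega_iT\big(v_{i-1}v_i^\dagger+v_iv_{i-1}^\dagger\big)\Big].
\]
The $i$th bracket equals $\sum_P|a_P|P(v_{i-1}\pm v_i)(v_{i-1}\pm v_i)^\dagger P$, where the sign is that of $\omega_ia_P$. Hence $R\succeq I/d$.

\begin{lemma}\label{lem:spectrum}
With probability $1-o(1)$, the state $\rho$ is $(1/4,\,2^{-(4m+1)k-2})$-gapped, and its top eigenvector is within $o(1)$ of $(\omega v_0+v_k)/\sqrt2$ up to a phase. Moreover, $v_0$ and $v_k$ are orthonormal up to $o(1)$.
\end{lemma}

\begin{proof}
Let $V$ be the matrix with columns $Pv_i$, for $|P|\leq m$ and $0\leq i\leq k$. For small $c$ there are at most $d^{1/20}$ columns. Before conditioning on $\CK$, diagonalizing $PP'$ writes $v_i^\dagger PP'v_j$ as a sum of $d$ independent subexponential variables of scale $1/d$. By Bernstein's inequality, it is within $d^{-2/5}$ of its mean $\delta_{ij}\delta_{PP'}$, except with probability $\exp(-\Omega(d^{1/5}))$. Conditioning multiplies this probability by at most $4$. So $\|V^\dagger V-I\|\leq d^{-1/3}$ with probability $1-o(1)$, and then $V$ is within $d^{-1/3}$ of an isometry $V_0$.

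We have $R=I/d+VHV^\dagger$, where $H=\bigoplus_PH_P$ and, in the standard basis $e_0,\ldots,e_k$,
\[
H_P=\mathbf 1\{P=I\}(e_0e_0^\dagger+e_ke_k^\dagger)+\gamma|a_P|\sum_{i=1}^k(e_{i-1}\pm e_i)(e_{i-1}\pm e_i)^\dagger .
\]
The last term has norm at most $4\gamma$. Thus $H$ has two eigenvalues in $[1,1+4\gamma]$, both from $H_I$, and all others lie in $[0,4\gamma]$. Also $\tr H=2+2k\gamma2^m$, so $\tr R=3+o(1)$.

Suppose that $\omega=1$. The other case follows by negating $e_0$. The matrix $H_I$ is tridiagonal, invariant under reversal, and has off-diagonal entries $2^{-4m}$. Its top eigenvector $x$ is therefore positive and symmetric, which gives $x=(e_0+e_k)/\sqrt2+o(1)$. Let $\mu_0>\mu_1\geq\cdots\geq\mu_k$ be its eigenvalues. By Cramer's rule, the $(0,k)$ entry of $(z-H_I)^{-1}$ is $2^{-4mk}/\det(z-H_I)$. Taking the residue at $\mu_0$ gives
\[
x_0x_k\prod_{j=1}^k(\mu_0-\mu_j)=2^{-4mk}.
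\]
Each factor of the product is at most $2$, so $\mu_0-\mu_1\geq2^{-(4m+1)k}$. For small $c$, this is at least $d^{-1/10}$. Since $\|VHV^\dagger-V_0HV_0^\dagger\|=O(d^{-1/3})$, the claim follows from the Weyl and Davis--Kahan inequalities.
\end{proof}

\subsection{From Measurements to Bits}

Fix separable measurements $\mu_1,\ldots,\mu_N$, where $N=2^{n+m}$. We replace their outcomes with more informative data in which each link is observed separately.

For each copy, draw $n^4$ independent \emph{proposals} from its measure. List all $N'=n^4N$ proposals as $\phi_1,\ldots,\phi_{N'}$. They are independent of $\omega$ and of the $v_i$. This is where we use non-adaptivity. Put
\[
\kappa=4k\gamma,\qquad A_t=\kappa d\,T_+(\phi_t\phi_t^\dagger),\qquad B_t=\kappa d\,T(\phi_t\phi_t^\dagger).
\]
By~\eqref{eq:hide} and the definition of $\CK$,
\begin{equation}\label{eq:AB}
0\preceq B_t\preceq A_t,\qquad B_t^2=\frac{\kappa d}GB_t,\qquad v^\dagger A_tv\leq\kappa2^mn^2\leq\tfrac12\quad\text{for }v\in\CK .
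\end{equation}
Fact~\ref{fact:chernoff} with $\tau=1/d$ gives $\sum_t\phi_t\phi_t^\dagger\preceq(3N'/d)I$ with probability $1-o(1)$. Applying the positive map $T_+$, we then have
\begin{equation}\label{eq:design}
\sum_tA_t\preceq3\kappa2^mN'I=12kn^42^{-m}d\,I\preceq\frac d{100}I .
\end{equation}
Given all of these variables, draw independent bits $x_{t,i},y_{t,i}\in\{\pm1\}$, for $t\leq N'$ and $1\leq i\leq k$, with
\[
\E x_{t,i}=v_i^\dagger A_tv_i,\qquad\E y_{t,i}=\omega_i\re(v_{i-1}^\dagger B_tv_i).
\]
These means lie in $[-1/2,1/2]$ by~\eqref{eq:AB}. The \emph{view} consists of $v_0$, $v_k$, the proposals and the bits.

\begin{lemma}\label{lem:simulate}
From the view, one can sample the outcomes of the $N$ measurements on $\rho$, up to total variation error $o(1)$ for each fixed $\omega,v_0,\ldots,v_k$.
\end{lemma}

\begin{proof}
The view determines
\[
f_t=1+\sum_{i\in\{0,k\}}\Big(d|\phi_t^\dagger v_i|^2+\frac{v_i^\dagger A_tv_i}{4k}\Big)+\frac1{2k}\Big(\sum_{i=1}^{k-1}x_{t,i}+\sum_{i=1}^ky_{t,i}\Big)\in[0,3n^2].
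\]
The maps $T$ and $T_+$ are self-adjoint, so the mean of $f_t$ over the bits is $d\,\phi_t^\dagger R\phi_t$. Accept proposal $t$ with probability $f_t/(3n^2)$, and for each copy return its first accepted proposal. This has exactly the required law. Each proposal is accepted with probability $\tr R/(3n^2)\geq1/(3n^2)$, so some copy has no accepted proposal with probability at most $Ne^{-n^2/3}=o(1)$.
\end{proof}

\subsection{Decay of the Sign}

Fix $v_0\in\CK$ and proposals that satisfy~\eqref{eq:design}. Let $Y_i$ be the collection of all bits $x_{t,j},y_{t,j}$ with $j\leq i$. Let $\mathcal D_i$ be the KL divergence of the law of $(Y_i,v_i)$ under $\omega=1$ from its law under $\omega=-1$.

\begin{lemma}\label{lem:concave}
For every value of $\omega$ and $Y_i$, the conditional law of $v_i$ is $d$-strongly log-concave.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:transport}, it suffices to treat the joint law of $(v_1,\ldots,v_i)$. Its density on the convex set $\CK^i$ is proportional to $\exp(-d\sum_j\|v_j\|^2)$ times one factor $1+q$ for each bit. Here $q=\pm\re(v_j^\dagger Mv_l)$ with $M\in\{A_t,B_t\}$.

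Differentiate along a direction $(h_1,\ldots,h_i)$, with $h_0=0$, and put $E=h_j^\dagger A_th_j+h_l^\dagger A_th_l$. By~\eqref{eq:AB} and Cauchy--Schwarz, $|q|\leq1/2$, $|q'|^2\leq E$ and $|q''|\leq E$. Hence $|(\log(1+q))''|\leq6E$. For each $t$, a given $h_j^\dagger A_th_j$ is counted at most four times. By~\eqref{eq:design}, the bits therefore change the second derivative of the log-density by at most $0.24\,d\sum_j\|h_j\|^2$. The Gaussian factor contributes $-2d\sum_j\|h_j\|^2$.
\end{proof}

\begin{lemma}\label{lem:decay}
We have $\mathcal D_1\leq2N'$ and $\mathcal D_{i+1}\leq\mathcal D_i/G$ for $1\leq i<k$.
\end{lemma}

\begin{proof}
Two bits with means $q,q'\in[-1/2,1/2]$ have KL divergence at most $\frac43(q-q')^2$. This gives the first claim.

Negating $v_1,\ldots,v_i$ preserves their law and has the same effect on $Y_i$ as negating $\omega$. So the law of $Y_i$ does not depend on $\omega$. Writing $\pi^\pm$ for the law of $v_i$ given $Y_i$ and $\omega=\pm1$, the chain rule gives
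\[
\mathcal D_i=\E_{Y_i}\KL(\pi^+\,\|\,\pi^-),\qquad\mathcal D_{i+1}=\E_{Y_i}\KL(\pi^+\mathsf K\,\|\,\pi^-\mathsf K).
\]
Here $\mathsf K$ is the channel that takes $v_i$, draws $v_{i+1}\sim\pi$, and outputs $v_{i+1}$ with the bits of index $i+1$. It does not depend on $\omega$, and only the bits $y_{t,i+1}$ depend on its input. For $u,u'\in\CK$, equations~\eqref{eq:AB} and~\eqref{eq:design} give
\[
\KL(\mathsf K(u)\,\|\,\mathsf K(u'))\leq\frac43\sum_t\E_{v\sim\pi}|(u-u')^\dagger B_tv|^2\leq\frac8{3d}\Big\|\sum_tB_t^2\Big\|\,\|u-u'\|^2\leq\frac d{2G}\|u-u'\|^2 .
\]
Couple $u\sim\pi^+$ and $u'\sim\pi^-$ using Lemma~\ref{lem:concave} and Fact~\ref{fact:transport}. Joint convexity of the KL divergence yields $\KL(\pi^+\mathsf K\,\|\,\pi^-\mathsf K)\leq\KL(\pi^+\,\|\,\pi^-)/G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm uses at most $2^{n+m}$ copies. We may assume that it uses exactly this many. Since $km=O(n/\log(n/m))$, Lemma~\ref{lem:spectrum} shows that $\rho$ is a valid input with probability $1-o(1)$.

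Run the algorithm on outcomes sampled from the view, and return the sign $\hat\omega$ that maximizes $|\hat\psi^\dagger(\hat\omega v_0+v_k)|$. The two candidate eigenvectors are orthogonal up to $o(1)$, so fidelity $2/3$ identifies the right one. By Lemma~\ref{lem:simulate}, $\hat\omega=\omega$ with probability at least $2/3-o(1)$.

On the other hand, for every choice of measurements, \eqref{eq:design} holds with probability $1-o(1)$. In that case Lemma~\ref{lem:decay} gives $\mathcal D_k\leq2N'G^{-(k-1)}\leq2N'/d^2=o(1)$. By Pinsker's inequality, no function of the view equals $\omega$ with probability above $1/2+o(1)$. This is a contradiction.
\end{proof}

\section{Estimating Blocks with Pauli Measurements}

We now build the subroutines for Theorem~\ref{thm:upper}. Every measurement reads the first $\ell\geq0$ qubits in the computational basis and applies a random Pauli measurement to the rest. The number of measurements of each type is fixed in advance. Only the post-processing depends on earlier outcomes. Each step uses fresh copies unless we say otherwise.

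\subsection{Large Subspaces}

\begin{lemma}\label{lem:shadow}
For every state $\rho$ and every matrix $O$, the shadow satisfies $\E|\tr(O\hat\rho)|^2\leq(7/4)^n\|O\|_F^2$. Consequently, $\E[\hat\rho A\hat\rho]\preceq(7/4)^n\tr(A)I$ for all $A\succeq0$.
\end{lemma}

\begin{proof}
Write $O=\sum_Po_PP$, so that $\|o\|^2=\|O\|_F^2/d$. The second moment equals $\tr[(oo^\dagger\otimes\rho)\mathsf M^{\otimes n}]$, where
\[
\mathsf M=\begin{pmatrix}I&\Sigma^\dagger\\ \Sigma&3I\end{pmatrix}
\]
and $\Sigma$ is the block column with entries $\sigma_1,\sigma_2,\sigma_3$. As $\Sigma^\dagger\Sigma=3I$, the eigenvalues of $\mathsf M$ are $0,3,4$. The eigenspace for $4$ consists of the vectors $(u,\Sigma u)$. Its projector is $\mathsf N/4$, where $\mathsf N$ has blocks $\mathsf N_{P,P'}=PP'$. Thus $\mathsf M^{\otimes n}\preceq(3I+\mathsf N/4)^{\otimes n}$.

For $S\subseteq[n]$ and a Pauli string $P'$ on the complement of $S$, put $h_{P'}=\sum_{P\text{ on }S}o_{P\otimes P'}P$. With $\rho_S$ denoting the reduced state,
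\[
\tr[(oo^\dagger\otimes\rho)\mathsf N^{\otimes S}]=\sum_{P'}\tr(\rho_Sh_{P'}^\dagger h_{P'})\leq\sum_{P'}\|h_{P'}\|_F^2=2^{|S|}\|o\|^2 .
\]
Summing over $S$ gives $(7/2)^n\|o\|^2$, as required. For the last claim, diagonalize $A$ and take $O$ of rank one.
\end{proof}

We will also use the following observation. If $\Pi=\Pi'+Q$ is a sum of two orthogonal projectors, then
\begin{equation}\label{eq:drop}
\|\Pi\rho\Pi-\Pi'\rho\Pi'\|\leq2\|\rho Q\|\leq2\|Q\rho Q\|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sieve}
Let $\gamma\in(0,1)$ and $1\leq k\leq d$. There is a non-adaptive sequence of $\poly(n/\gamma)\,d^{5/6}k^{1/6}$ Pauli basis measurements with the following property. For any fixed projector $\Pi$ of rank at most $k$, one can compute from the outcomes, with high probability,
\begin{enumerate}
\item[(a)] a projector $\Pi'\preceq\Pi$ of rank at most $24n^3/\gamma$ with $\|(\Pi-\Pi')\rho(\Pi-\Pi')\|\leq\gamma$;
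\item[(b)] an estimate of $\Pi\rho\Pi$ with operator norm error at most $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=24n^3/\gamma$ and $V=d^{5/6}k^{1/6}$. Suppose that the current subspace has dimension $k'>r$. We show how to discard a subspace of dimension at least $k'/2$ on which the compression of $\rho$ has norm at most $\gamma/n$. There are at most $n$ such rounds. Part (a) follows, since the norm of a positive block matrix is at most the sum of the norms of its diagonal blocks.

Let $U$ be a $d\times k'$ isometry onto the current subspace. For a prefix $s$, put
\[
U_s=(\bra s\otimes I)U,\qquad c_s=\|U_s\|^2,\qquad\rho_s=(\bra s\otimes I)\rho(\ket s\otimes I).
\]
Call $s$ \emph{thin} if $\|U_s\|_F^2\leq rc_s$. The empty string is not thin, and every string of length $n$ is thin. For $\ell\in[n]$, let $\CC_\ell$ be the set of thin strings of length $\ell$ that have $U_s\neq0$ and no thin proper prefix. Let $C_\ell=\sum_{s\in\CC_\ell}c_s$. The parent $s'$ of any $s\in\CC_\ell$ satisfies $c_s\leq c_{s'}<\|U_{s'}\|_F^2/r$. Hence
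\[
C_\ell\leq\min\{2^\ell,2k'/r\}\leq2^{5\ell/6}k^{1/6},\qquad\text{and so}\qquad C_\ell(7/4)^{n-\ell}\leq V,
\]
because $7/4<2^{5/6}$. Since $U=\sum_\ell\sum_{s\in\CC_\ell}\ket s\otimes U_s$, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:pinch}
U^\dagger\rho U\preceq n\sum_\ell M_\ell,\qquad\text{where}\quad M_\ell=C_\ell\sum_{s\in\CC_\ell}\frac{U_s^\dagger\rho_sU_s}{c_s},\qquad\tr M_\ell\leq C_\ell\leq\frac{2k'}r .
\end{equation}

To estimate $M_\ell$, measure the first $\ell$ qubits to obtain $s$, and take a shadow $\hat\varrho$ of the remaining qubits. If $s\in\CC_\ell$, set
\[
X_\ell=\frac{C_\ell}{c_s}U_s^\dagger\hat\varrho\,U_s,\qquad Y_\ell=\frac{C_\ell}{c_s}U_s^\dagger U_s .
\]
Otherwise set both to zero. Then $\E X_\ell=M_\ell$, $\|Y_\ell\|\leq V$ and $\tr Y_\ell\leq rC_\ell\leq2k'$. Applying Lemma~\ref{lem:shadow} conditionally on $s$, with $A=U_sU_s^\dagger$, and using thinness, we get
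\[
\E X_\ell^2\preceq rC_\ell(7/4)^{n-\ell}\E Y_\ell\preceq rV\,\E Y_\ell .
\]

By Fact~\ref{fact:chernoff}, averages of $O(nV)$ samples satisfy $\E Y_\ell\preceq2\bar Y_\ell+I$. Let $Q$ be the spectral projector of $\sum_\ell\bar Y_\ell$ on $[0,8n]$. Its codimension is at most $k'/4$, and $\|\E(QX_\ell Q)^2\|\leq17nrV$. By Fact~\ref{fact:mean}, another $\poly(r)V$ copies give an estimate of $M=Q(\sum_\ell M_\ell)Q$ with error at most $8n/r$.

Within the range of $Q$, discard the eigenvectors of this estimate with eigenvalue at most $16n/r$. On their span, \eqref{eq:pinch} bounds $U^\dagger\rho U$ by $24n^2/r=\gamma/n$. Every other eigenvector $u$ has $u^\dagger Mu\geq8n/r$. As $\tr M\leq2nk'/r$, there are at most $k'/4$ of them. So we keep at most $k'/2$ dimensions, which proves (a).

For (b), apply (a) with parameter $\gamma^2/16$. By~\eqref{eq:drop}, it remains to estimate $\Pi'\rho\Pi'$ to error $\gamma/2$. Lemma~\ref{lem:shadow} gives $\|\E(\Pi'\hat\rho\Pi')^2\|\leq d^{5/6}\tr\Pi'$, so Fact~\ref{fact:mean} applies.
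\end{proof}

\subsection{The Outer Factors}

\begin{lemma}\label{lem:vector}
Given a unit vector $w$ and the outcome of one random Pauli measurement, one can compute a vector $a$ with $\E a=\rho w$ and $\|a\|^2\leq(45/16)^n$.
\end{lemma}

\begin{proof}
Start from $w$ and process the qubits in order. Suppose that the next qubit was measured along axis $i$ with outcome $b\in\{\pm1\}$. Let $(I+t\cdot\sigma)/2$ be the normalized reduced state of the current vector on that qubit, with $t=0$ if the vector is zero. Apply to that qubit the matrix
\[
W=\tfrac12\big(I+(g-t)\cdot\sigma\big),\qquad g=3be_i+\tfrac32(t-t_ie_i).
\]
This multiplies the squared norm by
\[
\tfrac14\big(1-\|t\|^2+\|g\|^2\big)\leq\tfrac14\big(10+\tfrac54\|t\|^2\big)\leq\tfrac{45}{16}.
\]
Let $a=(W_1\otimes\cdots\otimes W_n)w$ be the final vector.

For fixed $t$, the matrix $W$ is the usual shadow $(I+3b\sigma_i)/2$ plus a term that is independent of $b$ and averages to zero over $i$. Therefore $\frac13\sum_{i,b}\tr\big(\frac{I+b\sigma_i}2A\big)W=A$ for every $2\times2$ matrix $A$. The value of $t$ depends only on earlier qubits. Summing over the outcomes from the last qubit to the first shows that $\E[W_1\otimes\cdots\otimes W_n]=\rho$ when $\rho$ is a product matrix. The general case follows by linearity.
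\end{proof}

The constant that matters below is
\[
\chi=\frac{45}{32\sqrt2}<1 .
\]

\begin{lemma}\label{lem:outer}
Let $n$ be large, let $2^{-cn}\leq\beta\leq1$, and let $w$ be a known unit vector. There is a preprocessing step on $O(nd)$ copies after which, with high probability, each batch of $d$ further copies yields a vector $\hat a$ with
\[
\|\E\hat a-\rho w\|\leq\beta,\qquad\E\|\hat a\|^2\leq5(45/32)^n,\qquad\|\Cov(\hat a)\|\leq3d^{-1/2}.
\]
The measurements do not depend on $w$.
\end{lemma}

\begin{proof}
Let $a$ be as in Lemma~\ref{lem:vector}, so that $\|a\|^2\leq\chi^nd^{3/2}$. By Fact~\ref{fact:chernoff}, the average $\bar Y$ of $O(nd)$ samples of $aa^\dagger$ satisfies $\E aa^\dagger\preceq2\bar Y+\sqrt d\,I$. Let $Q$ be the spectral projector of $\bar Y$ on $[0,\sqrt d]$. Then $\bar Q$ has rank at most $\chi^nd$.

Apply Lemma~\ref{lem:sieve}(b) to the span of $w$ and the range of $\bar Q$. This gives a vector $a_0$ within $\beta$ of $\bar Q\rho w$. It uses $\poly(n/\beta)\chi^{n/6}d\leq d$ copies if $c$ is small. Now let $\hat a=a_0+Q\bar a$, where $\bar a$ averages $d$ fresh samples of $a$. Its covariance is at most $Q\E[aa^\dagger]Q/d$, which has norm at most $3d^{-1/2}$ and trace at most $(45/32)^n$.
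\end{proof}

\subsection{The Inner Factors}

For $\Gamma\geq1$, call a random Hermitian matrix $\hat D$ \emph{$\Gamma$-bounded} if
\[
\E\hat D^2\preceq\Gamma I\qquad\text{and}\qquad\Var(u^\dagger\hat Dv)\leq\Gamma(5/6)^{n/2}\quad\text{for all unit vectors }u,v .
\]

\begin{lemma}\label{lem:inner}
Let $\beta=e^{-xn}$, where $(\log n)/n\leq x\leq c$. There is a preprocessing step on $O(nd)$ copies that returns a projector $\Pi_\beta$ of rank $\poly(1/\beta)$. With high probability, each batch of $d$ further copies then yields a $\Gamma$-bounded matrix $\hat D$ with
\[
\|\E\hat D-\bar\Pi_\beta\rho\bar\Pi_\beta\|\leq\beta,\qquad\Gamma=\exp\big(O(n\sqrt x\log(1/x))\big).
\]
\end{lemma}

\begin{proof}
Let $K=\beta^{-C_1}$ for a large constant $C_1$. Take $p$ from Fact~\ref{fact:or} with error $\beta/(6K)$. It has degree $m=O(n\sqrt x)$. Put $M=\sum_{j\leq m}\binom nj$. Both $K$ and $M$ are at most $\exp(O(n\sqrt x\log(1/x)))$.

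Let $\phi$ be the outcome of a random Pauli measurement, and write $\Lambda_j=\Lambda_j(\phi)$ and $\Lambda=\sum_{j\leq m}\Lambda_j$. On one qubit, $2\phi\phi^\dagger+(z-1)(I-\phi\phi^\dagger)$ has mean $\rho+\frac z3\sum_i\sigma_i\rho\sigma_i$. Taking tensor products and comparing powers of $z-1$, we find
\begin{equation}\label{eq:weights}
2^{n-j}\E\Lambda_j=\sum_{w=0}^n\binom wjA_w,\qquad A_w=3^{-w}\sum_{|P|=w}P\rho P\succeq0 .
\end{equation}
Write $p(w)=\sum_{j\leq m}p_j\binom wj$. The coefficient $p_j$ is the $j$th finite difference of $p$ at $0$, so $|p_j|\leq2^j$. Thus
\[
W=\sum_{j\leq m}p_j2^{n-j}\Lambda_j\qquad\text{satisfies}\qquad W=\Lambda W\Lambda,\quad\|W\|\leq d,\quad\E W=\rho+\sum_{w\geq1}p(w)A_w .
\]

\emph{Preprocessing.} The matrix $Y=d(\Lambda_0+\Lambda/M)$ is positive semidefinite with trace $2d$. By Fact~\ref{fact:chernoff}, an average of $O(nd)$ samples satisfies $\E Y\preceq2\bar Y+I$. Let $Q$ be the spectral projector of $\bar Y$ on $[0,K]$. By~\eqref{eq:weights} with $j=0$,
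\begin{equation}\label{eq:flat}
Q\Big(\sum_wA_w\Big)Q\preceq3KI,\qquad d\,Q(\E\Lambda)Q\preceq3KMI .
\end{equation}
The rank of $\bar Q$ is at most $2d/K$. Apply Lemma~\ref{lem:sieve}(a) to $\bar Q$ with parameter $\beta^2/16$, and call the result $\Pi_\beta$. This costs $\poly(1/\beta)K^{-1/6}d\leq d$ copies if $C_1$ is large. Let $\hat D$ be the average of $d$ fresh samples of $QWQ$.

\emph{Bias.} By~\eqref{eq:drop}, $Q\rho Q$ is within $\beta/2$ of $\bar\Pi_\beta\rho\bar\Pi_\beta$. Since each $A_w$ is positive semidefinite, \eqref{eq:flat} shows that $\E\hat D$ is within $3K\cdot\beta/(6K)=\beta/2$ of $Q\rho Q$.

\emph{Second moment.} By~\eqref{eq:flat}, $\E\hat D^2\preceq(\E\hat D)^2+Q(\E W^2)Q/d\preceq(4+3KM)I$.

\emph{Entries.} Let $\E_0$ denote the uniform average over the $6^n$ possible outcomes. For every unit vector $u$, we claim that $\E_0|\phi^\dagger u|^8\leq(5/24)^n$. For one qubit with Bloch vector $t$, the left side is $\frac1{48}\sum_i(1+6t_i^2+t_i^4)\leq\frac5{24}$. For $u=\ket0u_0+\ket1u_1$, averaging over the first qubit bounds it by $\frac5{24}\E_0(|\phi'^\dagger u_0|^2+|\phi'^\dagger u_1|^2)^4$, where $\phi'$ is the rest of $\phi$. The claim follows by induction and the triangle inequality in $L^4$.

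The true outcome has density $d\,\phi^\dagger\rho\phi$ with respect to $\E_0$. H\"older's inequality therefore gives $\E|(\phi^S)^\dagger u|^6\leq d(5/24)^n$ for every $S$. Put $Z_u=d\|\Lambda Qu\|^2$. This is a sum of $M$ terms $d|(\phi^S)^\dagger Qu|^2$, so $\E Z_u^3\leq M^3(10/3)^n$. Also $\E Z_u\leq3KM$ by~\eqref{eq:flat}. Hence $\E Z_u^2\leq\sqrt{3K}M^2(10/3)^{n/2}$. Finally, $|u^\dagger QWQv|^2\leq Z_uZ_v$, and so
\[
\Var(u^\dagger\hat Dv)\leq\E[Z_uZ_v]/d\leq\sqrt{3K}M^2(5/6)^{n/2}.\qedhere
\]
\end{proof}

\section{Full Algorithm}

\subsection{Variance and Perturbation Inequalities}

Two estimates remain. The first controls a product of noisy factors. The second turns an estimate of~\eqref{eq:schur} into an eigenvector, and its error term in $\gamma$ does not involve $\Delta$.

\begin{lemma}\label{lem:chain}
Let $\hat a,\hat E_1,\ldots,\hat E_k,\hat b$ be independent, where $k\geq0$ and $\hat E_i$ is $\Gamma_i$-bounded. Suppose that $\hat a$ and $\hat b$ have means of norm at most $2$ and satisfy the last two bounds of Lemma~\ref{lem:outer}. Then
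\[
\Var(\hat a^\dagger\hat E_1\cdots\hat E_k\hat b)\leq C(k+1)\chi^n\prod_i\Gamma_i .
\]
\end{lemma}

\begin{proof}
Let $\hat E$ be $\Gamma$-bounded and independent of a random vector $y$. Multiplication by $\hat E$ increases each of $\|\E y\|^2$ and $\E\|y\|^2$ by a factor of at most $\Gamma$. Moreover, $\Cov(\hat Ey)=\E[\hat E\Cov(y)\hat E]+\Cov(\hat E\,\E y)$, so
\[
\|\Cov(\hat Ey)\|\leq\Gamma\|\Cov(y)\|+\Gamma(5/6)^{n/2}\|\E y\|^2 .
\]
By induction, $y=\hat E_1\cdots\hat E_k\hat b$ satisfies
\[
\E\|y\|^2\leq5(45/32)^n\prod_i\Gamma_i,\qquad\|\Cov(y)\|\leq\big(3d^{-1/2}+4k(5/6)^{n/2}\big)\prod_i\Gamma_i .
\]
Now use $\Var(\hat a^\dagger y)\leq\|\Cov(\hat a)\|\,\E\|y\|^2+4\|\Cov(y)\|$ and $\sqrt{5/6}<\chi$.
\end{proof}

\begin{lemma}\label{lem:schur}
Let $\rho$ be $(\lambda,\Delta)$-gapped, and let $\Pi$ be a projector with $\|\bar\Pi\rho\bar\Pi\|\leq\gamma\leq\lambda/2$. View $F(z)$ from~\eqref{eq:schur} as an operator on the range of $\Pi$. Let $\hat F(z)$ be Hermitian and continuous in $z$, with $\|\hat F(z)-F(z)\|\leq\zeta$ on $[\lambda,1]$. Then there is a largest $z\in[\lambda,1]$ for which $\hat F(z)-z$ has an eigenvalue in $[-\zeta,\zeta]$, and any corresponding unit eigenvector $y$ satisfies
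\[
\sqrt{1-|\psi^\dagger y|^2}\leq\frac{2\zeta}\Delta+\frac{2\sqrt\gamma}\lambda .
\]
\end{lemma}

\begin{proof}
Since $\lambda_1>\gamma$, we have $\Pi\psi\neq0$. Eliminating $\bar\Pi\psi$ from the eigenvalue equation gives $F(\lambda_1)\Pi\psi=\lambda_1\Pi\psi$. So $\lambda_1$ is an admissible point, and the largest one exists and satisfies $z\geq\lambda_1$.

Put $u=y+(z-D)^{-1}By$. Then $(\rho-z)u=(F(z)-z)y$, which has norm at most $2\zeta$. Every eigenvalue of $\rho$ other than $\lambda_1$ is at distance at least $\Delta$ from $z$. Hence $\|(I-\psi\psi^\dagger)u\|\leq2\zeta/\Delta$. Finally, $\|B\|\leq\sqrt\gamma$ gives $\|u-y\|\leq2\sqrt\gamma/\lambda$.
\end{proof}

\subsection{The Algorithm and Its Analysis}

Let $C_0$ be a large constant and $x_0$ a small one. Set
\[
x=\max\Big\{\frac1n\log\frac{64n}{\lambda^2\eps},\ C_0\alpha^2\log^2\frac e\alpha\Big\},\qquad\gamma=e^{-xn},\qquad J=\Big\lceil\frac{2\alpha}x\Big\rceil+4,\qquad\zeta=\frac{\Delta\sqrt\eps}4 .
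\]
Note that $\gamma\leq\lambda^2\eps/(64n)$ and $\gamma^{J/2}\leq\Delta\gamma^2$. Algorithm~\ref{alg:main} handles the main case $x\leq x_0$.

\begin{algorithm}[ht]
\caption{Schur Complement Estimation}\label{alg:main}
\DontPrintSemicolon
\KwIn{Parameters $n,\lambda,\Delta,\eps$ and copies of $\rho$}
Apply Lemma~\ref{lem:sieve}(a) to $I$ with parameter $\gamma$, obtaining $\Pi_1$\;
For $2\leq j\leq J+1$, run the preprocessing of Lemma~\ref{lem:inner} with $\beta=\gamma^j$, obtaining $\Pi_j$\;
Let $\Pi$ project onto the sum of the ranges of $\Pi_1,\ldots,\Pi_{J+1}$. Let $\{w_p\}$ be an orthonormal basis of its range, and let $R$ be the bound on its rank given by the two lemmas\;
Apply Lemma~\ref{lem:outer} with $\beta=\gamma^J/R$ to every $w_p$, using the same copies for all $p$. One batch gives estimates $\hat a_p$ of $\rho w_p$, and a second batch gives estimates $\hat b_p$\;
Let $\hat D_1=0$, and for $j\geq2$ let $\hat D_j=\bar\Pi\hat D\bar\Pi$, where $\hat D$ is the estimator of Lemma~\ref{lem:inner} for $\beta=\gamma^j$. For $i,j\in[J]$, draw independent samples $\hat E^{(i)}_j$ of $\hat D_{j+1}-\hat D_j$\;
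Let $\hat F(z)$ be the Hermitian part of the matrix with entries
$\displaystyle w_p^\dagger\hat b_q+\sum_{k=0}^J\ \sum_{j_1+\cdots+j_k\leq J}z^{-k-1}\,(\bar\Pi\hat a_p)^\dagger\hat E^{(1)}_{j_1}\cdots\hat E^{(k)}_{j_k}\bar\Pi\hat b_q$\;
Return the vector $y$ of Lemma~\ref{lem:schur}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to use $d\cdot\poly(1/\gamma)$ copies. By Lemma~\ref{lem:schur}, the output has fidelity at least $1-\eps$ whenever $\|\hat F-F\|\leq\zeta$ on $[\lambda,1]$.

If $x>x_0$, then $\Delta\geq2^{-n}\geq\gamma^{1/x_0}$. We take $\Pi=I$ and estimate $F=\rho$ to error $\zeta$ with Lemma~\ref{lem:sieve}(b).

Now suppose that $x\leq x_0$, which forces $n$ to be large. Since $\log(1/x)/\sqrt x$ is decreasing and $x\geq C_0\alpha^2\log^2(e/\alpha)$,
\begin{equation}\label{eq:budget}
J\sqrt x\log(1/x)\leq\frac{2\alpha\log(1/x)}{\sqrt x}+5\sqrt x\log(1/x)\leq\frac4{\sqrt{C_0}}+5\sqrt{x_0}\log(1/x_0)=:c_1 .
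\end{equation}
We can make $c_1$ as small as we like, and the constants in $O(\cdot)$ below do not depend on it. In particular, $Jx\leq c_1$. Hence $2^J$, $\lambda^{-J}$, $\gamma^{-J}$ and $R$ are all at most $e^{O(c_1n)}$. So the values of $\beta$ in the algorithm are admissible, and by a union bound all preprocessing succeeds with probability at least $0.99$. We condition on this. Then $D=\bar\Pi\rho\bar\Pi$ satisfies $\|D\|\leq\gamma$, and $\|\E\hat D_j-D\|\leq\gamma^j$ for all $j\leq J+1$.

\emph{Bias.} Put $E_j=\E\hat D_{j+1}-\E\hat D_j$ for $j\leq J$, and $E_{J+1}=D-\E\hat D_{J+1}$. Then $D=\sum_jE_j$ and $\|E_j\|\leq2\gamma^j$. For $z\in[\lambda,1]$,
\[
(z-D)^{-1}=\sum_{k\geq0}\ \sum_{j_1,\ldots,j_k}z^{-k-1}E_{j_1}\cdots E_{j_k}.
\]
There are at most $2^t$ terms with $j_1+\cdots+j_k=t$. Their total norm is at most $\lambda^{-1}(4\gamma/\lambda)^t\leq\lambda^{-1}(\sqrt\gamma/2)^t$. So the terms with $t\leq J$ have total norm at most $2/\lambda$, and the others have total norm at most $\gamma^{J/2}$. By independence, $\E\hat F(z)$ arises from $F(z)$ by dropping the latter terms, replacing $\rho w_p,\rho w_q$ with $\E\hat a_p,\E\hat b_q$, and taking the Hermitian part. The replacement changes each entry by at most $7\gamma^J/(R\lambda)$. Therefore
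\[
\|\E\hat F(z)-F(z)\|\leq\gamma^{J/2}+7\gamma^J/\lambda .
\]

\emph{Fluctuations.} By Lemma~\ref{lem:inner}, the matrix $\hat E^{(i)}_j$ is $\exp(O(jn\sqrt x\log(1/x)))$-bounded. The indices in each product sum to at most $J$. By Lemma~\ref{lem:chain} and~\eqref{eq:budget}, each random coefficient in the definition of $\hat F$ therefore has variance at most $e^{O(c_1n)}\chi^n$. There are at most $2^{J+1}R^2$ of them. For small $c_1$, Chebyshev's inequality shows that all are within $\chi^{n/4}$ of their means with probability at least $0.99$. Then, simultaneously for all $z\in[\lambda,1]$,
\[
\|\hat F(z)-\E\hat F(z)\|\leq R\,2^{J+1}\lambda^{-J-1}\chi^{n/4}\leq\gamma^J .
\]
Altogether, $\|\hat F(z)-F(z)\|\leq2\gamma^{J/2}\leq2\Delta\gamma^2\leq\zeta$.

\emph{Copies.} The first line uses $d\cdot\poly(1/\gamma)$ copies. The remaining lines use $O(Jnd+J^2d)=O(n^2d)$. All of the measurements are fixed in advance.
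\end{proof}

The same argument shows that Theorem~\ref{thm:lower} fails for entangled measurements of single copies.

\begin{proposition}\label{prop:clifford}
There is a constant $\alpha_0>0$ such that, for $\Delta\geq2^{-\alpha_0n}$, non-adaptive Clifford basis measurements solve $(\lambda,\Delta,\eps)$-PCA with $2^n\poly(n/(\lambda\eps))$ copies.
\end{proposition}

\begin{proof}
Let $\bar\rho$ be the average of $d$ global Clifford shadows. By~\cite{HKP}, $\E\bar\rho=\rho$ and $\Var(u^\dagger\bar\rho v)\leq3/d$ for unit vectors $u,v$. It follows that $\E\bar\rho^2\preceq4I$. So we may take $\hat a=\bar\rho w$ in Lemma~\ref{lem:outer}, and $\hat D=\bar\rho$, $\Pi_\beta=0$ and $\Gamma=4$ in Lemma~\ref{lem:inner}. Run the preceding proof with $x=\frac1n\log(64n/(\lambda^2\eps))$. The product of the $\Gamma_i$ is now $e^{O(J)}$, so in place of~\eqref{eq:budget} we need only $Jx\leq c_1$. This holds for small $\alpha_0$ and $x_0$, because $Jx\leq2\alpha+5x$.
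\end{proof}

\end{document}
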